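\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Absolutely continuous spectrum and fluctuation of density of states for deterministic 1d Schr\"odinger operators under a Tauberian condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the discrete half-line Schr\"odinger operator with one fixed potential $V$, not necessarily in $\ell^2$, at energies $2\cos\kappa$ where the linear and bilinear exponential sums of $V$ satisfy a slow oscillation condition. Up to a null set, such an energy lies in the essential support of the absolutely continuous spectrum if and only if $\sum V(n)e^{2in\kappa}$ converges. Almost everywhere on the convergence set, the eigenvalue counting function has an explicit 2nd term with bounded remainder. On the divergence set, under the little-$o$ form of the condition, the remainder obeys the law of the iterated logarithm and, in its natural time scale, a central limit theorem in which only the energy is random. As an application, every symmetric measurable subset of $(-2,2)$ is the essential support for a potential lying under any given non-increasing envelope which is not in $\ell^2$.
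\end{abstract}

\section{Introduction}

The spectral theory of 1d Schr\"odinger operators with slowly decaying potentials has long been compared with the convergence theory of Fourier series (see the survey \cite{DeK}). Let
\[
(Hu)(n):=u(n+1)+u(n-1)+V(n)u(n)\quad\text{on }\ell^2({\bf N}),\qquad u(0)=0,
\]
with $V$ real. Let $\Sigma_{ac}$ be the set of energies at which the spectral measure of $\delta_1$ has a finite positive derivative. This is an essential support of the a.c.\ spectrum.

If $V\in\ell^2$, then $\Sigma_{ac}=(-2,2)$ up to a null set \cite{DK} (see \cite{CK,R1} for power decay). In the continuum, Killip \cite{K1} proved a local version: if $V\in L^3$ and $\widehat V$ is square integrable on an interval, then a.c.\ spectrum fills the corresponding energies. These conditions are only sufficient. The known converses concern special models. For random potentials of size $n^{-\alpha}$ \cite{DSS,KU,KLS} and for sparse potentials \cite{P,KLS}, the a.c.\ spectrum disappears exactly when square summability fails. Deterministic power-decaying potentials with singular spectrum are constructed in \cite{R2}.

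The same threshold is visible in the eigenvalue count. Let $H_n$ be the restriction of $H$ to $\{1,\dots,n-1\}$ and set
\[
N_n(\kappa):=\sharp\{\text{eigenvalues of $H_n$ in }[2\cos\kappa,\infty)\},\qquad 0<\kappa<\pi .
\]
If $V\to0$, then $N_n(\kappa)=n\kappa/\pi+o(n)$. For a continuum model with a Markovian potential of size $t^{-\alpha}$, Nakano \cite{N} found that the 2nd term is bounded for $\alpha>\frac12$, and is a drift plus a Gaussian fluctuation for $\alpha\le\frac12$. Related results for random coefficients are in \cite{K2,BGW,MMMN}. Apart from one common term, the Gaussian field of \cite{N} is independent at distinct energies. This suggests that the energy alone could supply the randomness.

Our aim is to prove the spectral dichotomy and the Gaussian law for a single deterministic potential, and to locate the two alternatives, energy by energy, from the series
\begin{equation}\label{series}
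\sum_{n\ge1}V(n)e^{2in\kappa}.
\end{equation}
We need a Tauberian condition. For a finite interval $I\subset{\bf N}$ put
\begin{gather*}
S_I(\xi):=\sum_{n\in I}V(n)e^{in\xi},\qquad
S_I(\xi,\xi'):=\sum_{n,n'\in I,\ n'<n}V(n)V(n')e^{in\xi+in'\xi'},\\
Y(I):=\max_{\xi}|S_I(\xi)|+\max_{\xi,\xi'}|S_I(\xi,\xi')|^{1/2},\qquad \xi,\xi'\in\{0,\pm2\kappa\}.
\end{gather*}
Fix $p\in(2,3)$. Let $\eps(s,\ell)$ be the supremum of $(\sum_iY(I_i)^p)^{1/p}$ over all families of disjoint intervals $I_i\subset[s,\infty)$ with $|I_i|\le\ell$. Both $Y$ and $\eps$ depend on $\kappa$.

\medskip
\noindent{\bf Assumption A} (at $\kappa$).\quad
$\displaystyle\lim_{K\to\infty}\limsup_{\ell\to\infty}\eps(K\ell,\ell)=0$.

\smallskip
\noindent{\bf Assumption A$_0$} (at $\kappa$).\quad
$\displaystyle\lim_{\ell\to\infty}\eps(\ell,\ell)=0$.

\medskip
\noindent Clearly A$_0$ implies A. A convenient sufficient condition is
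\begin{equation}\label{holder}
Y([t,t+\ell))\le\eta_t\,(\ell/t)^{\theta},\qquad 1\le \ell\le t,\qquad\text{for some }\theta>\tfrac13 .
\end{equation}
For $p>1/\theta$, it gives A if $\eta_t$ is bounded and A$_0$ if $\eta_t\to0$ (Section 5). Neither assumption restricts how the contributions of different dyadic scales add up, so \eqref{series} may converge or diverge.

Let $u$ solve $Hu=(2\cos\kappa)u$ with $u(0)=0$, $u(1)=1$, and set
\begin{align*}
R_n(\kappa)&:=|u(n)-e^{i\kappa}u(n-1)|,\\
q_n(\kappa)&:=\frac1{8\sin^2\kappa}\sum_{m,m'<n}\frac{\min(m,m')}{\max(m,m')}V(m)V(m')\cos2(m-m')\kappa,\\
D_n(\kappa)&:=\frac1{2\sin\kappa}\sum_{m<n}V(m)-\frac1{4\sin^2\kappa}\sum_{m'<m<n}\frac{m'}{m}V(m)V(m')\sin2(m-m')\kappa,\\
\mathcal E_n(\kappa)&:=\pi N_n(\kappa)-n\kappa-D_n(\kappa).
\end{align*}
The quantity $q_n$ is a square function of \eqref{series}, and $q_n\ge0$ (see \eqref{q}). We state the results separately for the two cases.

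\medskip
\noindent(1) {\bf Convergent case:}

\begin{theorem}\label{conv}
For Lebesgue-a.e.\ $\kappa$ at which Assumption A holds, the following are equivalent.
\begin{itemize}
\item[(a)] The series \eqref{series} converges.
\item[(b)] $2\cos\kappa\in\Sigma_{ac}$.
\item[(c)] All solutions of the difference equation at energy $2\cos\kappa$ are bounded.
\item[(d)] $\sup_nq_n(\kappa)<\infty$.
\end{itemize}
For a.e.\ such $\kappa$ satisfying (a), we have $\sup_n|\mathcal E_n(\kappa)|<\infty$.
\end{theorem}

\begin{remark}
The convergence set need not contain an interval, and no rate of convergence is required. If Assumption A holds a.e., then up to null sets $\Sigma_{ac}$ is symmetric under $E\mapsto-E$ and is the same for all the potentials $\lambda V$, $\lambda\in{\bf R}\setminus\{0\}$.
\end{remark}

\noindent(2) {\bf Divergent case:}
Let $\mathcal D$ be the set of $\kappa$ at which Assumption A$_0$ holds and \eqref{series} diverges.

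\begin{theorem}\label{div}
For a.e.\ $\kappa\in\mathcal D$ we have $q_n(\kappa)\to\infty$ and, for both signs,
\[
\lim_{n\to\infty}\frac{\log R_n(\kappa)}{q_n(\kappa)}=1,\qquad
\limsup_{n\to\infty}\frac{\pm\,\mathcal E_n(\kappa)}{\sqrt{2q_n(\kappa)\log\log q_n(\kappa)}}=1 .
\]
\end{theorem}

\begin{theorem}\label{clt}
Let $\kappa$ be uniformly distributed on a set $B\subset\mathcal D$ of positive measure. Let $n_j:B\to{\bf N}$ be measurable, and suppose that for some constants $b_j\to\infty$ the ratio $q_{n_j(\kappa)}(\kappa)/b_j$ converges in measure to a function with values in $(0,\infty)$. Then
\[
\frac1{\sqrt{q_{n_j}}}\bigl(\log R_{n_j}-q_{n_j},\ \mathcal E_{n_j}\bigr)\stackrel d\to(G_1,G_2),
\]
where $G_1,G_2$ are independent standard Gaussians.
\end{theorem}

\begin{remark}
The choice $n_j(\kappa)=\min\{n:q_n(\kappa)\ge j\}$ is always admissible. Times independent of $\kappa$ are used in Theorem \ref{RS}.
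\end{remark}

\begin{remark}
Since $\sum_IV^2=S_I(0)^2-2S_I(0,0)$, Assumption A forces $\sum_{t\le n<2t}V(n)^2=O(1)$, and A$_0$ forces $o(1)$. Thus Theorem \ref{conv} reaches the decay $n^{-1/2}$, while Theorems \ref{div} and \ref{clt} stop just short of it. They do not contain the theorems of \cite{N} for $\alpha\le\frac12$. We also do not claim that Assumption A holds for every $V\in\ell^2$.
\end{remark}

\noindent{\bf Examples and applications:}
Let $r(n):=(-1)^{\sum_in_in_{i+1}}$, where $n_i$ are the binary digits of $n$, be the Rudin--Shapiro sequence.

\begin{proposition}\label{ex}
For $p$ sufficiently close to $3$ the following hold.
\begin{itemize}
\item[(i)] If $V\in\ell^p$ is supported on a sequence with $\inf_j m_{j+1}/m_j>1$, then A$_0$ holds at every $\kappa$.
\item[(ii)] If the $V(n)$ are independent and centered, and $|V(n)|\le Cn^{-1/2}(\log2n)^{-\gamma}$ for some $\gamma>0$, then almost surely A$_0$ holds at a.e.\ $\kappa$.
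\item[(iii)] Let $V(n)=a(n)r(n)$ with $a\ge0$ non-increasing. Then A holds at every $\kappa$ if $a(n)=O(n^{-1/2})$, and A$_0$ does if $a(n)=o(n^{-1/2})$.
\end{itemize}
\end{proposition}

In these ranges, Theorem \ref{conv} reduces the sparse and the random dichotomies for $\Sigma_{ac}$ to the classical theorems on lacunary and random series. It also gives a strong converse to \cite{DK}.

\begin{theorem}\label{sets}
Let $a$ be positive and non-increasing with $\sum a(n)^2=\infty$. For every measurable $S\subset(-2,2)$ with $S=-S$, there is a potential with $|V(n)|\le a(n)$ such that $\Sigma_{ac}=S$ up to a null set.
\end{theorem}

\begin{theorem}\label{RS}
Let $V(n)=r(n)n^{-1/2}(\log2n)^{-\gamma}$ with $0<\gamma\le\frac12$. For $\kappa$ uniformly distributed on $(0,\pi)$,
\[
\frac{\sqrt8\,\sin\kappa}{(\sum_{m<n}V(m)^2)^{1/2}}
\Bigl\{\pi N_n(\kappa)-n\kappa-\frac1{2\sin\kappa}\sum_{m<n}V(m)\Bigr\}\stackrel d\to G_1 .
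\]
\end{theorem}

As in \cite{K2,N}, we write $N_n$ in terms of the Pr\"ufer angle. We continue the Pr\"ufer variables to complex energy and subtract a linear and a quadratic term. The result is an analytic function, close to the regularized determinant of \cite{K1}. Under Assumption A, its real part at height $1/n$ is essentially the difference of two quantities bounded from below: the growth of solutions up to time $n$, and a quadratic functional of \eqref{series}. If one of them is bounded, Plessner's theorem forces the other to be bounded too.

In the divergent case we use dyadic martingales in the energy, following Makarov's treatment of Bloch functions \cite{Ma}. Their variance is identified through the imaginary part of the Weyl function; compare \cite{GN} on logarithms of positive harmonic functions. The use of $p$-variation of iterated sums comes from rough path theory \cite{Ly,Da}. For variation norms in scattering theory, see \cite{OSTTW}.

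Section 2 contains the estimates at complex energy. Theorem \ref{conv} is proved in Section 3, Theorems \ref{div} and \ref{clt} in Section 4, and the remaining statements in Section 5.

\section{Preliminaries}

Throughout Sections 2 and 3, constants may depend on $\kappa$, $p$ and $V$, but not on intervals, times, or the point in the cone
\[
\Gamma(\kappa):=\{x+iy:\ |x-\kappa|\le3y,\ 0<y\le\tfrac14\min(\kappa,\pi-\kappa)\}.
\]

\subsection{Pr\"ufer coordinate}

Let $\zeta=x+iy$ with $0<x<\pi$, $y\ge0$. Put $z=e^{i\zeta}$, $E=2\cos\zeta$ and $v(n)=V(n)/(2\sin\zeta)$. Note that $\Im E\le0$. For a solution $u$ at energy $E$ write $\vec u_n=(u(n),u(n-1))^t$ and
\[
J_n:=z^n\bigl(z^{-1}u(n)-u(n-1)\bigr),\qquad J_n\phi_n:=z^n\bigl(zu(n)-u(n-1)\bigr).
\]
The equation becomes
\begin{equation}\label{step}
J_{n+1}=J_n\bigl(1-iv(n)(1-\phi_n)\bigr),\qquad
J_{n+1}\phi_{n+1}=z^2J_n\bigl(\phi_n-iv(n)(1-\phi_n)\bigr).
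\end{equation}
Unless stated otherwise, $u(0)=0$ and $u(1)=1$. Then $\Im(u(n-1)\overline{u(n)})=|\Im E|\sum_{m<n}|u(m)|^2\ge0$, whereas $\Im z^{-1}\le-\sin x$. Hence
\begin{equation}\label{comp}
|J_n|\asymp|z|^n\|\vec u_n\|,\qquad|\phi_n|\le C,
\end{equation}
uniformly in $n$ and $V$, and locally uniformly in $\zeta$.

Let $L_n(\zeta):=\log J_n$ be the branch which is continuous in $(\zeta,V)$ and vanishes for $V=0$. It is analytic for $y>0$. For real $\zeta=\kappa$ we have $\Re L_n=\log R_n$, and $n\kappa-\Im L_n$ is the Pr\"ufer angle of \cite{KLS}. The oscillation theorem gives
\begin{equation}\label{sturm}
\pi N_n(\kappa)=n\kappa-\Im L_n(\kappa)+O(1).
\end{equation}

For $y>0$ let $\psi=(E-H)^{-1}\delta_1$, extended as a solution by $\psi(0)=1$. Put $M(\zeta):=\psi(1)$ and $M_s:=\psi(s)/\psi(s-1)$. The function $M$ is analytic with $\Im M>0$. For a.e.\ $\kappa$ it has a finite nontangential limit, which is non-real if and only if $2\cos\kappa\in\Sigma_{ac}$. We have $\Im(\psi(n)\overline{\psi(n-1)})=|\Im E|\sum_{m\ge n}|\psi(m)|^2$, and the Wronskian of $u$ and $\psi$ equals one. Therefore
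\begin{equation}\label{flux}
\Im M\ge\frac{\Im M_s}{|u(s)-M_su(s-1)|^2}.
\end{equation}

Let $T_{[t,s)}(\zeta)$ be the transfer matrix sending $\vec u_t$ to $\vec u_s$, and let $\Pi=\operatorname{diag}(1,0)$. With $\delta=2\cos\zeta-2\cos\kappa$, telescoping gives
\begin{equation}\label{duhamel}
T_{[t,s)}(\zeta)T_{[t,s)}(\kappa)^{-1}
=\prod_{t\le n<s}\Bigl(1+\delta\,T_{[n+1,s)}(\kappa)\,\Pi\,T_{[n,s)}(\kappa)^{-1}\Bigr).
\end{equation}
In all matrix products, later factors stand to the left.

\subsection{Basic calculus on sums}

If $I$ is the union of an interval $I_1$ and the following interval $I_2$, then
\begin{equation}\label{chen}
S_I(\xi,\xi')=S_{I_1}(\xi,\xi')+S_{I_2}(\xi,\xi')+S_{I_2}(\xi)S_{I_1}(\xi').
\end{equation}
Consequently, for any partition of $I$ into intervals,
\begin{equation}\label{sub}
Y(I)\le2\sum_iY(I_i).
\end{equation}
Let $\omega(I)$ be the supremum of $\sum_i Y(I_i)^p$ over families of disjoint subintervals of $I$. It is superadditive. We write $T_I(\zeta;\mu)$ for the transfer matrix of the potential $\mu V$, $\mu\in{\bf C}$. The next lemma is a discrete form of the basic estimate for linear rough equations \cite{Ly,Da}.

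\begin{lemma}\label{born}
There is $c>0$ such that, if $w:=|\mu|\,\omega(I)^{1/p}\le c$ and $|\zeta-\kappa||I|\le8$, then
\[
\|T_I(\zeta;\mu)-T_I(\zeta;0)\|\le Cw .
\]
\end{lemma}

\begin{proof}
Let $T_0$ be the free one-step matrix at $\kappa$, and put $F_n:=-V(n)T_0^{-n-1}\Pi T_0^n$. The powers of $T_0$ are bounded, and the entries of $F_n$ are fixed linear combinations of $V(n)e^{in\xi}$, $\xi\in\{0,\pm2\kappa\}$. For $I=[t,s)$,
\begin{equation}\label{U}
T_I(\kappa;\mu)=T_0^sU_IT_0^{-t},\qquad U_I:=\prod_{n\in I}(1+\mu F_n).
\end{equation}
Let $G_I$ be the Taylor polynomial of $U_I$ of degree two in $\mu$. Its term of degree $j$ is $O((|\mu|Y(I))^j)$. We show $\|U_I-G_I\|\le C_*w^3$ by induction on $|I|$.

The difference vanishes if $|I|\le1$ or $\omega(I)=0$. Otherwise let $I_1$ be the longest initial segment of $I$ with $\omega(I_1)\le\omega(I)/2$, and write $I=I_1\cup\{n\}\cup I_2$. Superadditivity gives $\omega(I_2)\le\omega(I)/2$. The polynomials $G_{I_2}G_{\{n\}}G_{I_1}$ and $G_I$ agree up to degree two, so they differ by at most $C_1w^3$. The induction hypothesis now yields
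\[
\|U_I-G_I\|\le C_1w^3+2^{1-3/p}C_*w^3(1+C_1w+C_*w^3)^2 .
\]
Since $p<3$, the right side is at most $C_*w^3$ if we take first $C_*$ large and then $c$ small.

Thus $\|U_{I'}-1\|\le Cw$ for every interval $I'\subset I$, which proves the case $\zeta=\kappa$. For general $\zeta$, use \eqref{duhamel}. Each factor is $1+O(|\delta|)$ and changes by $O(|\delta|w)$ when $\mu$ is replaced by $0$, and $|\delta||I|\le C$.
\end{proof}

Suppose Assumption A. Taking singletons in the definition of $\eps$ shows that $V\in\ell^p\subset\ell^3$. For large $t$, any interval $I\subset[t,2t]$ can be cut into a bounded number of pieces with small $\omega$. Hence, for all $t$,
\begin{equation}\label{dyadic}
Y(I)\le C,\qquad\|T_I(\kappa)\|\le C\qquad(I\subset[t,2t]).
\end{equation}
In particular $Y([m,n))\le C(1+\log(n/m))$.

\subsection{Expansion of $L$}

For complex $\zeta$ set
\begin{align*}
W_I&:=\sum_{n\in I}v(n),\qquad
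A_I:=\frac12\sum_{n\in I}v(n)^2+\sum_{n,n'\in I,\ n'<n}v(n)v(n')z^{2(n-n')},\\
A^\sharp_I&:=\frac12\sum_{n\in I}v(n)^2+\sum_{n,n'\in I,\ n'<n}\frac{n'}{n}\,v(n)v(n')z^{2(n-n')}.
\end{align*}
A subscript $n$ stands for $I=[1,n)$. Let $X_n:=S_{[1,n)}(2\kappa)$ and $\Lambda_n:=L_n+iW_n-A_n^\sharp$. At real $\kappa$, using \eqref{sturm},
\begin{equation}\label{real}
\Re A_n=\frac{|X_n|^2}{8\sin^2\kappa},\quad \Re A_n^\sharp=q_n,\quad
\Re\Lambda_n=\log R_n-q_n,\quad\Im\Lambda_n=-\mathcal E_n+O(1).
\end{equation}
Writing $\min(m,m')/\max(m,m')=mm'/\max(m,m')^2$, we also obtain
\begin{equation}\label{q}
8\sin^2\kappa\ q_{n+1}=\sum_{s<n}\frac{2s+1}{(s+1)^2}\rho_s+\rho_n,\qquad
\rho_s:=\Bigl|\frac1s\sum_{m\le s}mV(m)e^{2im\kappa}\Bigr|^2 .
\end{equation}

\begin{lemma}\label{tail}
There is $\eps_0>0$ with the following property. Let $\zeta\in\Gamma(\kappa)$ and $\ell=\lceil1/y\rceil$, and suppose $\eps:=\eps(s,\ell)\le\eps_0$. Then at $\zeta$, for all $n>s$,
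\[
L_n-L_s+iW_{[s,n)}-A_{[s,n)}=O(\eps),\qquad M_s=z+O(\eps).
\]
\end{lemma}

\begin{proof}
We may assume $\eps>0$. For $k\ge0$ put
\[
I_k=[s+k\ell,s+(k+1)\ell),\qquad e_k=\omega(I_k)^{1/p},\qquad \hat e_k=\sum_{i\ge0}2^{-|k-i|}e_i .
\]
Then $e_k\le\hat e_k\le2\hat e_{k+1}$ and $\|\hat e\|_{\ell^3}\le3\eps$. Also $|z|^{2\ell}\le e^{-2}$.

\smallskip\noindent(1) 1st step: the block recursion.
For the potential $\mu V$, the vector $(J,J\phi)^t$ is transported across $I_k$ by a matrix
\[
\begin{pmatrix}1+\alpha_k&\beta_k\\ \gamma_k&z^{2\ell}+\delta_k\end{pmatrix}.
\]
By Lemma \ref{born}, the polynomials $\alpha_k,\beta_k,\gamma_k,\delta_k$ are $O(|\mu|e_k)$ for $|\mu|\le c/e_k$. By Cauchy's estimate, their coefficients of $\mu^j$, denoted $\alpha_k^{(j)}$ and so on, are bounded by $C(e_k/c)^j$.

Take $\mu=1$ and any solution, and write $\varphi_k=\phi_{s+k\ell}$. If $|\varphi_0|\le c'/\eps$ for a small constant $c'$, then by induction
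\begin{equation}\label{contract}
|\alpha_k+\beta_k\varphi_k|\le\tfrac14,\qquad|\varphi_{k+1}|\le\tfrac14|\varphi_k|+Ce_k .
\end{equation}
In that case $|z^{-n}J_n|$ grows by a factor at least $3e/4$ on each block. This is impossible for $\psi\in\ell^2$. Hence $|zM_s-1|\ge(c'/\eps)|z^{-1}M_s-1|$, which gives $M_s=z+O(\eps)$.

\smallskip\noindent(2) 2nd step: expansion to second order.
Replacing $V$ by zero on $[n,\infty)$ does not increase $e_k$, so we may assume that $n$ is the endpoint of a block. Let $|\varphi_0|\le C$, as is the case for $u$ by \eqref{comp}. Then \eqref{contract} gives $|\varphi_k|\le4^{-k}|\varphi_0|+C\hat e_k$.

Define $\varphi^{(1)}_0=0$ and $\varphi^{(1)}_{k+1}=z^{2\ell}\varphi^{(1)}_k+\gamma^{(1)}_k$. Then
\[
|\varphi_{k+1}-\varphi^{(1)}_{k+1}|\le e^{-2}|\varphi_k-\varphi^{(1)}_k|+Ce_k(e_k+|\varphi_k|).
\]
The sequence $t_k=4^{-k}|\varphi_0|+\hat e_k^2$ satisfies $t_k\le4t_{k+1}$, and $4e^{-2}<1$. Therefore $|\varphi_k-\varphi^{(1)}_k|\le Ct_k$, and
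\begin{align*}
\log(1+\alpha_k+\beta_k\varphi_k)
&=\alpha_k^{(1)}+\Bigl[\alpha_k^{(2)}-\tfrac12(\alpha_k^{(1)})^2+\beta_k^{(1)}\varphi_k^{(1)}\Bigr]\\
&\quad+O\bigl(4^{-k}|\varphi_0|e_k+\hat e_k^3\bigr).
\end{align*}
The errors add up to $O(|\varphi_0|\eps+\eps^3)$. For the solution $u$, the left sides add up to $L_n-L_s$. The branches agree, as one sees by switching on the potential on $[s,n)$ continuously.

\smallskip\noindent(3) 3rd step: identification of the main terms.
The main terms are homogeneous in $V$ of degrees one and two, and do not depend on $\varphi_0$. To compute them, take $\varphi_0=0$ and the potential $\mu V$ with $\mu\to0$, so that the total error is $O(\mu^3)$. By \eqref{step},
\[
\phi_m=-i\mu\sum_{s\le m'<m}v(m')z^{2(m-m')}+O(\mu^2),
\]
and hence $\log(J_n/J_s)=-i\mu W_{[s,n)}+\mu^2A_{[s,n)}+O(\mu^3)$.
\end{proof}

\begin{lemma}
If $V\in\ell^3$, then the limits
\[
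\Phi_0:=\lim_{n\to\infty}(L_n+iW_n-A_n),\qquad\Phi:=\lim_{n\to\infty}\Lambda_n
\]
exist and are analytic in $\{0<x<\pi,\ y>0\}$.
\end{lemma}

\begin{proof}
On a compact set of $\zeta$, fix $\ell$ with $|z|^{2\ell}\le e^{-2}$. The bounds on $\alpha_k,\dots,\delta_k$ in the preceding proof then hold trivially with $e_k=\max_{I_k}|V|$. That proof shows that $L_n-L_s+iW_{[s,n)}-A_{[s,n)}\to0$ uniformly as $n>s\to\infty$. Also $A_n-A_s-A_{[s,n)}\to0$, because $V\to0$. This gives $\Phi_0$.

The series $\Phi-\Phi_0=\sum_{n'<n}\frac{n-n'}{n}v(n)v(n')z^{2(n-n')}$ converges absolutely and locally uniformly, by H\"older's inequality at fixed $n-n'$.
\end{proof}

\begin{proposition}\label{exp}
Suppose Assumption A at $\kappa$, and fix $K\ge1$. Let $\zeta\in\Gamma(\kappa)$, $\ell=\lceil1/y\rceil$, $s\le K\ell$, and suppose $\eps:=\eps(s,\ell)\le\eps_0$. Then, with constants depending also on $K$,
\begin{align}
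\Phi_0(\zeta)&=L_s(\zeta)+iW_s(\kappa)-A_s(\kappa)+O(1+|X_s|),\label{e0}\\
\Phi(\zeta)&=L_s(\zeta)+iW_s(\kappa)-A^\sharp_s(\kappa)+O\Bigl(\frac s\ell+\eps+\frac{\eps\ell}{s}\Bigr).\label{e1}
\end{align}
\end{proposition}

\begin{proof}
By summation by parts, for any weight $w$ on an interval $I$,
\begin{equation}\label{abel}
\Bigl|\sum_{n\in I}w(n)V(n)e^{\pm2in\kappa}\Bigr|\le\bigl(\sup_I|w|+\operatorname{Var}_Iw\bigr)\max_{I'\subset I}Y(I').
\end{equation}

\noindent(1) Times before $s$.
For $m\le s$ put
\begin{align*}
a_m&=\sum_{n<m}v(n)z^{2(m-n)},&b_m&=\sum_{m\le n<s}v(n)z^{2(n-m)},\\
a^\sharp_m&=\sum_{n<m}\frac nm\,v(n)z^{2(m-n)},&b^\sharp_m&=\sum_{m\le n<s}\frac mn\,v(n)z^{2(n-m)}.
\end{align*}
Apply \eqref{abel} and \eqref{dyadic} on each dyadic block. Since $s|\zeta-\kappa|\le C$, on the whole segment from $\kappa$ to $\zeta$ we get
\[
|a_m^\sharp|+|b_m^\sharp|\le C,\qquad|b_m|\le C\Bigl(1+\log\frac sm\Bigr),\qquad|a_m|\le C(1+|X_m|).
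\]
For the last bound, note that the weight $e^{-2in(\zeta-\kappa)}-1$ has size and variation $O(2^j/s)$ on $[2^j,2^{j+1})$. Moreover $|X_m|\le|X_s|+C(1+\log(s/m))$.

Since $n-n'=\sharp\{m:n'<m\le n\}$, we have
\begin{gather*}
\frac d{d\zeta}(\sin^2\zeta\,A_s)=2i\sin^2\zeta\sum_{m<s}a_mb_m,\qquad
\frac d{d\zeta}(\sin^2\zeta\,A_s^\sharp)=2i\sin^2\zeta\sum_{m<s}a^\sharp_mb^\sharp_m,\\
A_s-A_s^\sharp=\sum_{m<s}\frac{a_mb_m^\sharp}{m}.
\end{gather*}
The last identity and \eqref{dyadic} show that $W_s$, $A_s$, $A_s^\sharp$ are $O(s)$ at $\kappa$. Integrating along the segment, we find that $W_s$ and $A_s^\sharp$ change by $O(s/\ell)$ between $\kappa$ and $\zeta$, and that $A_s$ changes by $O(1+|X_s|)$.

\smallskip\noindent(2) Times after $s$.
For $m\ge s$, define $\tilde a_m$ like $a_m$ but with the range $s\le n<m$, and define $\tilde b_m$, $\tilde b^\sharp_m$ like $b_m$, $b_m^\sharp$ but with the range $n\ge m$. In the notation of Lemma \ref{tail}, \eqref{abel} shows that all three are $O(\hat e_k)$ for $m\in I_k$. By that lemma, at $\zeta$,
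\begin{align*}
\Phi_0&=L_s+iW_s-A_s-a_s\tilde b_s+O(\eps),\\
\Phi&=L_s+iW_s-A_s^\sharp-a_s^\sharp\tilde b_s^\sharp+\sum_{m>s}\frac{\tilde a_m\tilde b_m^\sharp}{m}+O(\eps).
\end{align*}
By H\"older's inequality, the last sum is at most
\[
C\Bigl(\frac\ell s\,\hat e_0^2+\sum_{k\ge1}\frac{\hat e_k^2}{k}\Bigr)\le C\eps^2\Bigl(1+\frac\ell s\Bigr).
\]
Together with (1), this proves \eqref{e0} and \eqref{e1}.
\end{proof}

\section{Proof for convergent case}

Plessner's theorem \cite[Chapter VI]{GM} states that at a.e.\ boundary point, an analytic function in the disc either has a finite nontangential limit or has dense range in every truncated Stolz angle. By conformal mapping, it applies on the bottom edge of our half-strip. We apply it to $\Phi_0$, $\Phi$ and $F(\zeta):=\sum V(n)e^{2in\zeta}$. Outside a null set of $\kappa$, we obtain:
\begin{itemize}
\item[(P)] If the real part of one of these functions is bounded above, or bounded below, in $\Gamma(\kappa)$, then that function has a finite limit at $\kappa$ within $\Gamma(\kappa)$.
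\end{itemize}
Fix such a $\kappa$ at which Assumption A holds and $M$ has the boundary behavior described in Section 2.1. Choose an integer $K$ with $\eps(K\ell,\ell)\le\eps_0$ for all large $\ell$, and take $s=K\ell$ with $\ell=\lceil1/y\rceil$. Decreasing $\eps_0$ if necessary, we get from \eqref{comp}, \eqref{flux} and Lemma \ref{tail} that
\begin{equation}\label{lower}
\Im M(\zeta)\ge c\,e^{-2\Re L_s(\zeta)}
\end{equation}
for $\zeta\in\Gamma(\kappa)$ near $\kappa$. Since $M$ is bounded there, $\Re L_s(\zeta)\ge-C$. Proposition \ref{exp} and \eqref{real} give
\begin{align}
\Re\Phi_0(\zeta)&=\Re L_s(\zeta)-\frac{|X_s|^2}{8\sin^2\kappa}+O(1+|X_s|),\label{r0}\\
\Re\Phi(\zeta)&=\Re L_s(\zeta)-q_s(\kappa)+O(1).\label{r1}
\end{align}

\medskip\noindent{\bf (a) or (d) implies (b).}
Under (a), $X_s$ is bounded, so $\Re\Phi_0$ is bounded below by \eqref{r0}. By (P) it is bounded, and then so is $\Re L_s(\zeta)$. Now \eqref{lower} gives $\Im M\ge c$, which is (b). Under (d), argue in the same way with \eqref{r1}.

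\medskip\noindent{\bf (b) implies (c).}
We use the argument of Jitomirskaya and Last \cite{JL}. Let $u_1,u_2$ be real solutions at $2\cos\kappa$ with orthonormal initial vectors, and let $\|\cdot\|_t$ denote the $\ell^2$ norm on $[1,t]$. Put $\delta=(\|u_1\|_t\|u_2\|_t)^{-1}$. The Wronskian identity gives $\delta\le C/t$.

Take $\psi$ at the energy $2\cos\kappa-i\delta$, and let $\psi^0$ be the solution at $2\cos\kappa$ with the same initial vector $(M,1)^t$. Variation of parameters gives $\|\psi-\psi^0\|_t\le2\delta\|u_1\|_t\|u_2\|_t\|\psi\|_t$. Hence $\|\psi^0\|_t^2\le9\Im M/\delta$. By (b), for large $t$ the number $M$ lies in a fixed compact subset of ${\bf C}_+$. So $u_2$ is a combination of $\Re\psi^0$ and $\Im\psi^0$ with bounded coefficients, and
\begin{equation}\label{nosub}
\|u_2\|_t\le C\|u_1\|_t,
\end{equation}
uniformly in the choice of the pair.

If (c) fails, there are times $t$ at which $\mathcal R:=\|T_{[1,t)}(\kappa)\|=\max_{n\le t}\|T_{[1,n)}(\kappa)\|$ is arbitrarily large. Let $u_1$ and $u_2$ start in the most contracted and the most expanded direction of $T_{[1,t)}(\kappa)$. By \eqref{dyadic}, for every $k\ge1$,
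\[
\|u_2\|_t^2\ge ct\mathcal R^2,\qquad\|u_1\|_t^2\le2^{-k}t\mathcal R^2+C^kt\mathcal R^{-2}.
\]
Taking $k$ and then $\mathcal R$ large contradicts \eqref{nosub}.

\medskip\noindent{\bf (c) implies (a), (d) and the bound on $\mathcal E_n$.}
By \eqref{duhamel}, $T_{[1,s)}(\zeta')$ is bounded for $|\zeta'-\kappa|\le10K/s$. So $\Re L_s(\zeta)\le C$. By \eqref{r0} and \eqref{r1}, $\Re\Phi_0$ and $\Re\Phi$ are bounded above, and by (P) both $\Phi_0$ and $\Phi$ are bounded. The same two formulas now show that $X_s$ and $q_s$ are bounded along the multiples of $K$. The increments of $X_n$, $W_n$, $A_n^\sharp$ and $N_n$ in $n$ are bounded. Hence $X_n$ and $q_n$ are bounded for all $n$, which proves (d).

Summation by parts shows that $F$ is bounded in $\Gamma(\kappa)$. By (P), the series \eqref{series} is Abel summable. Assumption A gives $X_n-X_m\to0$ as $m\to\infty$ and $n/m\to1$. By Schmidt's Tauberian theorem \cite[Chapter VII]{Ha}, the series converges.

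Finally, on the segment from $\kappa$ to $\zeta$ we have $|J_s'|\le Cs$ by Cauchy's estimate. There also $|J_s|\ge c$, by \eqref{comp} and because $T_{[1,s)}^{-1}$ is bounded. Hence $L_s(\zeta)-L_s(\kappa)=O(1)$. By \eqref{e1}, $\Lambda_s(\kappa)$ is bounded, and so is $\mathcal E_n$ by \eqref{real}. This proves Theorem \ref{conv}. \qed

\section{Proof for divergent case}

\subsection{Behavior in cones}

\begin{lemma}\label{cone}
Suppose Assumption A$_0$ at $\kappa$. Then the oscillations of $\Lambda_m(\kappa)$ and $\log R_m(\kappa)$ over $m\in[n,2n]$ tend to zero as $n\to\infty$. Moreover, as $\zeta\to\kappa$ in $\Gamma(\kappa)$, with $\ell=\lceil1/y\rceil$,
\[
\Phi(\zeta)=\Lambda_\ell(\kappa)+o(1),\qquad
\log\Im M(\zeta)=\log\sin\kappa-2\log R_\ell(\kappa)+o(1).
\]
\end{lemma}

\begin{proof}
By \eqref{sub}, $\eps(s,\ell)\le C(\ell/s)\,\eps(s,s)$ for $s\le\ell$. Let $\nu>0$ be small, and let $s\to\infty$ with $\nu\le s/\ell\le 2\nu$. Then $\eps(s,\ell)\to0$.

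In \eqref{U} we have $U_I=1+o(1)$ for $I\subset[t,2t)$, $t\to\infty$. Multiplying over dyadic blocks gives $\|T_{[n,s)}(\kappa)\|\le C(s/n)^{1/4}$. By \eqref{duhamel},
\[
P:=T_{[1,s)}(\zeta)T_{[1,s)}(\kappa)^{-1}=1+O(\nu),
\]
and the same holds along the segment from $\kappa$ to $\zeta$. Hence $L_s(\zeta)=L_s(\kappa)+O(\nu)$, and \eqref{e1} with $K=1$ gives
\begin{equation}\label{c1}
\Phi(\zeta)=\Lambda_s(\kappa)+O(\nu)+o(1).
\end{equation}

The vector $(M,1)^t$ is parallel to $T_{[1,s)}(\kappa)^{-1}P^{-1}(M_s,1)^t$. By Lemma \ref{tail}, it is therefore parallel to $T_{[1,s)}(\kappa)^{-1}(w,1)^t$ with $w=e^{i\kappa}+O(\nu)+o(1)$. The matrix is real and unimodular, with second row $(-u(s-1),u(s))$, where $u$ is taken at $\kappa$. Thus
\begin{equation}\label{c2}
\Im M(\zeta)=\frac{\Im w}{|u(s)-wu(s-1)|^2}=\frac{\sin\kappa}{R_s(\kappa)^2}\bigl(1+O(\nu)+o(1)\bigr).
\end{equation}
The left sides of \eqref{c1} and \eqref{c2} do not depend on $s$, and $\nu$ is arbitrary. This proves the statement on oscillations. That statement in turn allows us to replace $s$ by $\ell$.
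\end{proof}

By interior gradient estimates, Lemma \ref{cone} implies
\begin{equation}\label{bloch}
y|\Phi'(\zeta)|+y\,\frac{|M'(\zeta)|}{\Im M(\zeta)}\to0\qquad(y\to0,\ |x-\kappa|\le y).
\end{equation}
Also, under A$_0$ we have $\rho_s\to0$ by \eqref{abel}. So by \eqref{q}, $q_n$ is a non-decreasing sequence plus $o(1)$.

\subsection{Dyadic martingales in the energy}

By Egorov's theorem, $\mathcal D$ is, up to a null set, a countable disjoint union of compact sets $G$ on which \eqref{bloch} is uniform. It suffices to prove Theorems \ref{div} and \ref{clt} on each of them. Subdividing $G$, we may assume that
\[
\Omega:=\{x+iy:\ \operatorname{dist}(x,G)<y<y_0\}
\]
is a Jordan domain in the half-strip, on which the quantity in \eqref{bloch} is smaller than a small absolute constant.

Let $\varphi:{\bf C}_+\to\Omega$ be a conformal map, normalized so that $G':=\varphi^{-1}(G)\subset[0,1]$. Since $\partial\Omega$ is rectifiable, $\varphi$ and $\varphi^{-1}$ preserve null sets on the boundary, and $\varphi$ has a finite nonzero angular derivative a.e.\ \cite[Chapter VI]{GM}. At points of $G'$ this derivative is positive, because $\Omega\subset{\bf C}_+$.

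Put $f=\Phi\circ\varphi$ and $g=M\circ\varphi$. The Schwarz--Pick lemma gives $\Im w\,|\varphi'(w)|\le\Im\varphi(w)$. Therefore
\[
\eta(w):=\Im w\,\Bigl(|f'(w)|+\frac{|g'(w)|}{\Im g(w)}\Bigr)
\]
is small everywhere and tends to zero as $w$ approaches $G'$.

For a dyadic interval $\Delta\subset[0,1]$, let $\eta_\Delta$ be the supremum of $\eta$ on the square $\Delta\times(0,|\Delta|]$, and let $w_\Delta$ be the midpoint of its top side. In this square, with $t=1+\log(|\Delta|/\Im w)$,
\[
|f(w)-f(w_\Delta)|\le\eta_\Delta t,\qquad|g(w)-g(w_\Delta)|\le(e^{\eta_\Delta t}-1)\Im g(w_\Delta).
\]
Moving the contour to the other three sides of the square, we see that the limit
\[
h_\Delta:=\lim_{y\to0}\frac1{|\Delta|}\int_\Delta h(x+iy)\,dx
\]
exists for $h=f,f^2,g$, and that
\begin{equation}\label{avg}
\begin{gathered}
f_\Delta=f(w_\Delta)+O(\eta_\Delta),\qquad(f^2)_\Delta-f_\Delta^2=O(\eta_\Delta^2),\\
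\Im g_\Delta=\Im g(w_\Delta)(1+O(\eta_\Delta)).
\end{gathered}
\end{equation}

Let $f_k(x)$, $(f^2)_k(x)$, $g_k(x)$ be these averages over the dyadic interval of length $2^{-k}$ containing $x$. They are martingales for the dyadic filtration $(\mathcal F_k)$ of $[0,1]$. With the Rademacher functions $\chi_k$ and $h_k:=-\frac12\log\Im g_k$, write
\[
f_{k+1}-f_k=\chi_kd_k,\qquad h_{k+1}-h_k=\chi_kc_k+w_k .
\]
Here $d_k,c_k,w_k$ are $\mathcal F_k$-measurable, uniformly bounded, and tend to zero on $G'$. Since $e^{-2h_k}$ is a martingale,
\begin{equation}\label{w}
w_k=\tfrac12\log\cosh2c_k=c_k^2\bigl(1+O(c_k^2)\bigr).
\end{equation}
For a.e.\ $x\in G'$ and $\kappa=\varphi(x)$, the point $\varphi(x+i2^{-k})$ eventually lies in $\Gamma(\kappa)$, at height comparable to $2^{-k}$. By Lemma \ref{cone} and \eqref{avg},
\begin{equation}\label{link}
f_k=\Lambda_{2^k}(\kappa)+o(1),\qquad h_k=\log R_{2^k}(\kappa)-\tfrac12\log\sin\kappa+o(1).
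\end{equation}

We shall use the martingale strong law: for predictable $u_k$, a.e.,
\begin{equation}\label{slln}
\sum_{k<n}\chi_ku_k=o\Bigl(\sum_{k<n}u_k^2\Bigr)+O(1).
\end{equation}
The next lemma says that an almost monotone process has a negligible martingale part.

\begin{lemma}\label{mono}
Let $U_{k+1}-U_k=\chi_ku_k+w_k$, where $U_k,u_k,w_k$ are real and $\mathcal F_k$-measurable. Almost everywhere on the set where $u_k$ is bounded, $w_k\to0$ and $\sup_{k'\ge k}(U_k-U_{k'})\to0$, we have
\[
\sum_{k<n}u_k^2=o\Bigl(\sum_{k<n}|w_k|\Bigr)+O(1),\qquad
U_n=\sum_{k<n}w_k+o\Bigl(\sum_{k<n}|w_k|\Bigr)+O(1).
\]
\end{lemma}

\begin{proof}
Fix $k_0$ and put $Z_k=\max_{k_0\le i\le k}U_i-U_k$. Then $Z_{k+1}=(Z_k-w_k-\chi_ku_k)_+$. For $t\ge0$ we have $\frac12[(t+u)_+^2+(t-u)_+^2]\ge t^2+\frac12u^2$. Also $(t-w)_+^2\ge t_+^2-2|t||w|$ for all $t$. Hence
\[
Z_{k+1}^2\ge Z_k^2+\tfrac12u_k^2-2(Z_k+|u_k|)|w_k|+\chi_ku_k',
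\]
with $u_k'$ predictable and $|u'_k|\le2|u_k|(Z_k+|u_k|+|w_k|)$.

At a point of the given set and for $\delta>0$, choose $k_0$ so that $Z_k,|w_k|\le\delta$ for $k\ge k_0$. Using $2|u_kw_k|\le\frac14u_k^2+4w_k^2$ and summing over $k_0\le k<n$, we get
\[
\tfrac14\sum u_k^2\le\delta^2+6\delta\sum|w_k|+\Bigl|\sum\chi_ku_k'\Bigr| .
\]
By \eqref{slln}, the last term is $o(\sum u_k^2)+O(1)$. This gives the first claim, and the second follows from \eqref{slln}.
\end{proof}

Put $\sigma_n:=\sum_{k<n}w_k$, with $w_k\ge0$ as in \eqref{w}. By \eqref{link} and \eqref{real},
\[
U_k:=h_k-\Re f_k=q_{2^k}-\tfrac12\log\sin\kappa+o(1)
\]
a.e.\ on $G'$. So Lemma \ref{mono} applies to $U_k$ and gives $q_{2^n}=\sigma_n(1+o(1))+O(1)$. By Theorem \ref{conv}, $q_n$ is unbounded a.e.\ on $\mathcal D$, and being almost monotone it tends to infinity. Thus a.e.\ on $G'$,
\[
\sigma_n\sim q_{2^n}\to\infty,\qquad\sum_{k<n}(c_k-\Re d_k)^2=o(\sigma_n).
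\]
With \eqref{w} and \eqref{slln} this yields
\begin{equation}\label{lln}
h_n\sim\sigma_n,\qquad\sum_{k<n}(\Re d_k)^2\sim\sigma_n .
\end{equation}

Next, the process $(f^2)_k-f_k^2$ is bounded and tends to zero on $G'$, by \eqref{avg}. Its drift is $-d_k^2$. Lemma \ref{mono}, applied to its real and imaginary parts, gives
\[
\sum_{k<n}d_k^2=o\Bigl(\sum_{k<n}|d_k|^2\Bigr)+O(1).
\]
Since $2(\Re\alpha d)^2=|\alpha|^2|d|^2+\Re(\alpha^2d^2)$, we conclude from \eqref{lln} that a.e.\ on $G'$, for every $\alpha\in{\bf C}\setminus\{0\}$,
\begin{equation}\label{var}
\frac12\sum_{k<n}|d_k|^2\sim q_{2^n},\qquad\sum_{k<n}(\Re\alpha d_k)^2\sim|\alpha|^2q_{2^n}.
\end{equation}

\subsection{Limit theorems}

\begin{proof}[Proof of Theorem \ref{div}]
The first limit follows from \eqref{link} and \eqref{lln}. A martingale with bounded increments obeys the law of the iterated logarithm a.e.\ on the set where its conditional variance diverges \cite{F}. Apply this to $\pm\Im f_n$ and use \eqref{var}, \eqref{link} and \eqref{real}. Lemma \ref{cone} extends both statements from dyadic times to all times.
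\end{proof}

\begin{proof}[Proof of Theorem \ref{clt}]
The uniform measure on $B\cap G$ pulls back to a measure $\rho(x)\,dx$ on $G'$. Let $\tau(b)\le\infty$ be the first $n$ with $\frac12\sum_{k<n}|d_k|^2\ge b$. Following \cite{SZ,Mc}, for $\alpha\in{\bf C}$ and large $b$ we consider
\[
\Theta_b:=\prod_{k<\tau(b)}(1+i\chi_k\tan t_k)=\prod_{k<\tau(b)}\frac{e^{i\chi_kt_k}}{\cos t_k},\qquad t_k=\frac{\Re(\alpha d_k)}{\sqrt b}.
\]
The stopped partial products form a martingale which is bounded uniformly in $b$. For each $m$, ${\bf E}[\Theta_b|\mathcal F_m]\to1$ uniformly as $b\to\infty$. Hence $\Theta_b\to1$ weak-$*$ in $L^\infty$. By \eqref{var}, $\prod\cos t_k\to e^{-|\alpha|^2/2}$ a.e.\ on $G'$. It follows that
\begin{equation}\label{stable}
f_{\tau(b)}/\sqrt b\stackrel d\to G_1+iG_2
\end{equation}
under every absolutely continuous probability measure on $G'$.

It remains to change the time. Let $\nu$ be the limit of $q_{n_j}/b_j$, and let $k_j=\lfloor\log_2n_j\rfloor$. Then $k_j\to\infty$ and $\Lambda_{n_j}-f_{k_j}\to0$ in measure. Discarding a set of small measure, assume $1/C_0\le\nu\le C_0$. Given $\delta>0$, split $B\cap G$ into $O(1/\delta)$ pieces, on each of which $|\nu/\nu_0-1|\le\delta/2$ for some constant $\nu_0$.

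On such a piece put $b=\nu_0b_j$ and $\tau_\pm=\tau((1\pm\delta)b)$. By \eqref{var}, $\tau_-\le k_j\le\tau_+$ outside a set whose measure tends to zero. Burkholder's inequality gives
\[
\int_0^1\sup_{\tau_-\le k\le\tau_+}|f_k-f_{\tau_-}|^4\,dx\le C(\delta b+1)^2 .
\]
Summing over the pieces, we find that $|f_{k_j}-f_{\tau(b)}|\le\delta^{1/8}\sqrt b$ outside a set of measure $O(\delta^{1/2})+o(1)$. Now apply \eqref{stable} on each piece and let $\delta\to0$. We obtain $\Lambda_{n_j}/\sqrt{q_{n_j}}\stackrel d\to G_1+iG_2$. In view of \eqref{real}, this is the assertion.
\end{proof}

\section{Proof for the examples}

We first check that \eqref{holder} is sufficient. Let $\ell\le s$, $\theta p>1$ and $\eta=\sup_{t\ge s}\eta_t$. An interval $I\subset[s,\infty)$ with $|I|\le\ell$ satisfies
\[
Y(I)^p\le C\eta^p\ell^{\theta p-1}\sum_{n\in I}n^{-\theta p}.
\]
Hence $\eps(s,\ell)^p\le C\eta^p(\ell/s)^{\theta p-1}$, as required. By \eqref{sub}, it is enough to verify \eqref{holder} for dyadic intervals.

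\subsection{Sparse and random potentials}

In Proposition \ref{ex}(i), an interval in $[\ell,\infty)$ of length at most $\ell$ contains a bounded number of the points $m_j$. So $Y(I)\le C\max_I|V|$, and A$_0$ follows. Part (ii) follows from the next lemma with $h_j=1$, and Fubini's theorem.

\begin{lemma}\label{random}
Let $V(n)$ be centered random variables. Suppose that on the block $[2^j,2^{j+1})$ we have $|V|\le\beta_j$, and that $V(n)$ is independent of the family of $V(n')$ with $2^j\le n'\le n-h_j$, where $h_j\ge1$. Put $\lambda_j=h_j2^{j/2}\beta_j$. If $\sum\lambda_j^m<\infty$ for some $m$, then for each $\kappa$, almost surely, \eqref{holder} holds with $\theta=2/5$ and $\eta_t\to0$.
\end{lemma}

\begin{proof}
We may take $m>10$. Let $I$ lie in the $j$-th block. On each residue class modulo $h_j$, the terms of $S_I(\xi)$ are martingale differences. Burkholder's inequality gives $\|S_I(\xi)\|_{L^m}\le Ch_j\beta_j|I|^{1/2}$.

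In $S_I(\xi,\xi')$, the pairs with $n-n'<h_j$ contribute at most $h_j\beta_j^2|I|$. The remaining pairs again form a martingale on each residue class of $n$. So $\|S_I(\xi,\xi')\|_{L^m}\le Ch_j^2\beta_j^2|I|$. Thus $\|Y(I)\|_{L^m}\le C\lambda_j(2^{-j}|I|)^{1/2}$. Summing over the dyadic subintervals of all blocks,
\[
{\bf E}\sum_j\sum_I\Bigl(\frac{Y(I)}{(2^{-j}|I|)^{2/5}}\Bigr)^m\le C\sum_j\lambda_j^m\sum_{d\ge0}2^{d-dm/10}<\infty .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{sets}]
By Cauchy's condensation test, we may replace $a(n)$ by $\min(a(n),n^{-1/2})$. The set $O=\{2\kappa:2\cos\kappa\notin S\}\subset(0,2\pi)$ is invariant under $\xi\mapsto2\pi-\xi$. Shifted Fej\'er means of $1_O$ therefore give polynomials
\[
p_m(\xi)=\sum_{0\le h<H_m}c_{m,h}e^{ih\xi},\qquad c_{m,h}\in{\bf R},\qquad\bigl\||p_m|-1_O\bigr\|_2\le2^{-m}.
\]
Then $\sum_m|p_m|^2$ is infinite a.e.\ on $O$ and finite a.e.\ off $O$.

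Put $C_m=H_m(1+\sum_h|c_{m,h}|)$ and $\delta_m=2^{-m}C_m^{-2}$. Choose intervals $K_m=[s_m,t_m]$ with
\[
s_m>H_m,\qquad s_{m+1}>2(t_m+H_m),\qquad1\le\delta_m^2\sum_{n\in K_m}a(2n)^2\le2 .
\]
With independent random signs $\chi_n$, and $c_{m,h}=0$ for $h\notin[0,H_m)$, define
\[
V(n):=\sum_m\sum_{n'\in K_m}c_{m,n-n'}\,\delta_m\,a(2n')\chi_{n'} .
\]
Then $|V|\le a$, and each dyadic block meets the support of at most one term of the outer sum.

On the blocks meeting the $m$-th term, Lemma \ref{random} can be used with $h_j=H_m$ and $\lambda_j\le C_m\delta_m2^{j/2}a(2^j)$. Over these blocks, $\sum\delta_m^22^ja(2^j)^2\le C$ by monotonicity. Hence $\sum\lambda_j^4\le CC_m^4\delta_m^2=C4^{-m}$ over these blocks. So almost surely Assumption A holds at a.e.\ $\kappa$.

The partial sums of $\sum V(n)e^{in\xi}$ differ by $o(1)$ from those of
\[
\sum_m\sum_{n\in K_m}\delta_ma(2n)\chi_n\,p_m(\xi)e^{in\xi}.
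\]
This random series converges a.s.\ if $\sum|p_m(\xi)|^2<\infty$, and diverges a.s.\ otherwise. By Fubini's theorem and Theorem \ref{conv}, almost every realization has $\Sigma_{ac}=S$ up to a null set.
\end{proof}

\subsection{The Rudin--Shapiro potential}

Write $S^r$ for the sums $S$ formed with $r$ in place of $V$. Let
\[
P_q(\xi)=\sum_{0\le n<2^q}r(n)e^{in\xi},\qquad Q_q(\xi)=\sum_{0\le n<2^q}r(2^q+n)e^{in\xi}.
\]
Then $|P_q|^2+|Q_q|^2=2^{q+1}$ \cite{Ru}. By the definition of $r$, the two halves of the block $[k2^{q+1},(k+1)2^{q+1})$ carry the coefficients of $r(k)P_q$ and of $(-1)^kr(k)Q_q$. Dyadic decomposition gives $|S_I^r(\xi)|\le C|I|^{1/2}$ for all $I$ and $\xi$.

\begin{proof}[Proof of Proposition \ref{ex}(iii)]
Let $I$ be a dyadic interval of length $2^m$, and put $\sigma=\xi+\xi'$. Iterating \eqref{chen} and using $r(k)^2=1$, we get
\[
|S^r_I(\xi,\xi')|\le\sum_{q<m}|P_q(\xi')Q_q(\xi)|\,\Bigl|\sum_k(-1)^ke^{ik2^{q+1}\sigma}\Bigr|
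\le\sum_{q<m}\min\Bigl(2^m,\frac{2^{q+1}}{|\cos2^q\sigma|}\Bigr),
\]
where $k$ runs over $2^{m-q-1}$ consecutive integers. The terms with $|\cos2^q\sigma|\ge\frac12$ add up to $O(2^m)$. If $q<q'$ are two consecutive remaining indices, then
\[
\tfrac12\le|\sin2^{q'}\sigma|\le2^{q'-q}|\cos2^q\sigma|,
\]
so the $q$-th term is at most $2^{q'+2}$. Hence $|S_I^r(\xi,\xi')|\le C|I|$. By \eqref{chen} this extends to all intervals.

On $I=[t,t+\ell)$, the weight $a$ is a positive combination, of total mass $a(t)$, of indicators of initial segments. Inserting this in both variables and using \eqref{chen} once more, we obtain $Y(I)\le Ca(t)\ell^{1/2}$. This is \eqref{holder} with $\theta=\frac12$ and $\eta_t=Ca(t)\sqrt t$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{RS}]
We claim that for $m,m'\le s+1$ and $1\le H\le s$, the Fourier coefficients of $S^r_{[0,m)}\overline{S^r_{[0,m')}}$ with frequencies $0<|h|\le H$ have $\ell^2$ norm $O(\sqrt{sH})$.

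To see this, take a power of two $\ell\in[\sqrt{sH},2\sqrt{sH})$. Cut $[0,\min(m,m'))$ into dyadic intervals of length $2\ell$ and a shorter remainder, and cut each of these dyadic intervals into halves. The pairs of indices lying in a common half cancel, because $|P_q|^2+|Q_q|^2$ is constant. The pairs straddling a given cut point contribute $O(H)$, since they come from products of two sums of length at most $H$. There are $O(s/\ell)$ cut points. The pairs beyond the last cut point contribute $O(\ell)$. The total is $O(sH/\ell+\ell)$, which proves the claim.

Write $V=ar$ and $\lambda_j=(j+1)^{-\gamma}$. The weight $na(n)$ has variation $O(sa(s))$ on $[0,s]$. Regard $\rho_s$ as a function of $\xi=2\kappa$. By summation by parts and the claim, its part with frequencies $2^i\le|h|<2^{i+1}$ has $L^2$ norm at most $Ca(s)^2\sqrt{s2^i}$. This part vanishes for $s\le2^i$. By \eqref{q}, the same part of $8\sin^2\kappa\ q_n$ has norm at most
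\[
C\sum_{j\ge i}\lambda_j^22^{-(j-i)/2}\le C\lambda_i^2 .
\]
Let $b_n=\sum_{m<n}V(m)^2\asymp\sum_{2^i\le n}\lambda_i^2$, which tends to infinity. The function $4\sin^2\kappa\,A_n^\sharp-b_n/2$ is the positive frequency part of $8\sin^2\kappa\ q_n$. Therefore
\[
\int_0^\pi\Bigl|4\sin^2\kappa\,A_n^\sharp(\kappa)-\frac{b_n}2\Bigr|^2d\kappa\le C\sum_{2^i\le n}\lambda_i^4=o(b_n).
\]
So $q_n/b_n\to1/(8\sin^2\kappa)$ and $\Im A_n^\sharp/\sqrt{b_n}\to0$ in measure. By Proposition \ref{ex}(iii) and Theorem \ref{conv}, $\mathcal D$ has full measure. Since $D_n=W_n-\Im A_n^\sharp$, the assertion follows from Theorem \ref{clt}.
\end{proof}

\begin{thebibliography}{MMMN}
\bibitem[BGW]{BGW} J. Breuer, Y. Grinshpon, M. White, Spectral fluctuations for Schr\"odinger operators with a random decaying potential, arXiv:1912.05254.
\bibitem[CK]{CK} M. Christ, A. Kiselev, Absolutely continuous spectrum for one-dimensional Schr\"odinger operators with slowly decaying potentials: some optimal results, J. Amer. Math. Soc. 11 (1998), 771--797.
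\bibitem[Da]{Da} A. M. Davie, Differential equations driven by rough paths: an approach via discrete approximation, Appl. Math. Res. Express (2008).
\bibitem[DK]{DK} P. Deift, R. Killip, On the absolutely continuous spectrum of one-dimensional Schr\"odinger operators with square summable potentials, Comm. Math. Phys. 203 (1999), 341--347.
\bibitem[DSS]{DSS} F. Delyon, B. Simon, B. Souillard, From power pure point to continuous spectrum in disordered systems, Ann. Inst. H. Poincar\'e Phys. Th\'eor. 42 (1985), 283--309.
\bibitem[DeK]{DeK} S. Denisov, A. Kiselev, Spectral properties of Schr\"odinger operators with decaying potentials, arXiv:math/0509668.
\bibitem[F]{F} D. Freedman, On tail probabilities for martingales, Ann. Probab. 3 (1975), 100--118.
\bibitem[GM]{GM} J. Garnett, D. Marshall, Harmonic Measure, Cambridge University Press, 2005.
\bibitem[GN]{GN} M. J. Gonz\'alez, A. Nicolau, Multiplicative square functions, Rev. Mat. Iberoamericana 20 (2004), 673--736.
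\bibitem[Ha]{Ha} G. H. Hardy, Divergent Series, Oxford University Press, 1949.
\bibitem[JL]{JL} S. Jitomirskaya, Y. Last, Power-law subordinacy and singular spectra I. Half-line operators, Acta Math. 183 (1999), 171--189.
\bibitem[K1]{K1} R. Killip, Perturbations of one-dimensional Schr\"odinger operators preserving the absolutely continuous spectrum, Int. Math. Res. Not. (2002), 2029--2061.
\bibitem[K2]{K2} R. Killip, Gaussian fluctuations for $\beta$ ensembles, Int. Math. Res. Not. (2008).
\bibitem[KLS]{KLS} A. Kiselev, Y. Last, B. Simon, Modified Pr\"ufer and EFGP transforms and the spectral analysis of one-dimensional Schr\"odinger operators, Comm. Math. Phys. 194 (1998), 1--45.
\bibitem[KU]{KU} S. Kotani, N. Ushiroya, One-dimensional Schr\"odinger operators with random decaying potentials, Comm. Math. Phys. 115 (1988), 247--266.
\bibitem[Ly]{Ly} T. Lyons, Differential equations driven by rough signals, Rev. Mat. Iberoamericana 14 (1998), 215--310.
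\bibitem[Ma]{Ma} N. G. Makarov, Probability methods in the theory of conformal mappings, Leningrad Math. J. 1 (1990), 1--56.
\bibitem[MMMN]{MMMN} T. Mashiko, Y. Marui, N. Maruyama, F. Nakano, Eigenvalue fluctuations of 1-dimensional random Schr\"odinger operators, arXiv:2209.04608.
\bibitem[Mc]{Mc} D. L. McLeish, Dependent central limit theorems and invariance principles, Ann. Probab. 2 (1974), 620--628.
\bibitem[N]{N} F. Nakano, Fluctuation of density of states for 1d Schr\"odinger operators, arXiv:1605.06030.
\bibitem[OSTTW]{OSTTW} R. Oberlin, A. Seeger, T. Tao, C. Thiele, J. Wright, A variation norm Carleson theorem, J. Eur. Math. Soc. 14 (2012), 421--464.
\bibitem[P]{P} D. B. Pearson, Singular continuous measures in scattering theory, Comm. Math. Phys. 60 (1978), 13--36.
\bibitem[R1]{R1} C. Remling, The absolutely continuous spectrum of one-dimensional Schr\"odinger operators with decaying potentials, Comm. Math. Phys. 193 (1998), 151--170.
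\bibitem[R2]{R2} C. Remling, Some Schr\"odinger operators with power-decaying potentials and pure point spectrum, Comm. Math. Phys. 186 (1997), 481--493.
\bibitem[Ru]{Ru} W. Rudin, Some theorems on Fourier coefficients, Proc. Amer. Math. Soc. 10 (1959), 855--859.
\bibitem[SZ]{SZ} R. Salem, A. Zygmund, On lacunary trigonometric series, Proc. Nat. Acad. Sci. U.S.A. 33 (1947), 333--338.
\end{thebibliography}

\end{document}
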